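\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[margin=1.3in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\M}{\mathscr{M}}
\newcommand{\mo}{\mathscr{P}}
\newcommand{\Qi}{\mathscr{Q}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}

\title{Asymptotic equivalence of discretely observed density dependent jump processes and their diffusion approximation: three sharp thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
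\maketitle

\begin{abstract}
A density dependent Markov jump process, with population size $N$ and finitely many jump vectors, is observed at $n$ equidistant times of a fixed interval. Its jump rates are unknown functions, bounded away from zero and infinity, which range over a H\"older ball of smoothness $\beta\ge1$. We prove that this experiment is asymptotically equivalent, in the Le Cam sense, to observing the small variance diffusion approximation at the same times if and only if $n=o(N^\gamma)$. In every dimension, $\gamma=\frac{4\beta+1}{4\beta+2}$ when the drift determines the rates, $\gamma=\frac{2\beta+1}{2\beta+2}$ when it does so only together with the diffusion matrix, and $\gamma=\frac12$ otherwise. If $n/N^\gamma\to\infty$, the Le Cam distance tends to its maximal value. In the range $\sqrt N\ll n\ll N$ the same statements hold for the Euler scheme of the diffusion.
\end{abstract}

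\section{Introduction}

In epidemiology, ecology and chemical kinetics, a diffusion with small variance is usually a substitute for another process. The data are counts generated by a Markov jump process. Because its likelihood is intractable, one replaces the jump process by a diffusion \cite{Ku,EK,Gi}, and often the diffusion by its Euler scheme, before doing inference \cite{GW,GLV}. The second replacement has been studied by means of Le Cam's theory when the diffusion coefficient is known \cite{MN,GL,Ma}. This paper determines when the first replacement, and the two together, are legitimate for nonparametric inference on the rates.

Let $v_1,\dots,v_J\in\Z^d$ and $x_0\in\R^d$ be known. We consider the Markov process $(X_t)_{t\in[0,1]}$ started at $x_0$ with transitions
\begin{equation}\label{eq:X}
x\longrightarrow x+v_r/N\quad\text{at rate } Nf_r(x),\qquad r=1,\dots,J,
\end{equation}
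where $f=(f_1,\dots,f_J)$ is unknown. For $\theta\in\R^J$ put
$$b(\theta)=\sum_r\theta_rv_r,\qquad a(\theta)=\sum_r\theta_rv_rv_r^\top .$$
The diffusion approximation of $X$, also called the chemical Langevin equation, is
\begin{equation}\label{eq:Y}
dY_t=b(f(Y_t))\,dt+N^{-1/2}a(f(Y_t))^{1/2}dW_t,\qquad Y_0=x_0 .
\end{equation}
Its Euler scheme, driven by independent standard normal vectors $\zeta_i$, is
\begin{equation}\label{eq:Z}
Z_0=x_0,\qquad Z_{i+1}=Z_i+n^{-1}b(f(Z_i))+(Nn)^{-1/2}a(f(Z_i))^{1/2}\zeta_i .
\end{equation}
We make two assumptions throughout.

\smallskip
(H1) The $v_r$ are distinct and nonzero, and they generate the group $\Z^d$. (The last condition can always be arranged by a linear change of coordinates, lowering $d$ if necessary.)

\smallskip
(H2) For given $\beta\ge1$, $L>0$ and $0<\lambda_0<\lambda_1$, the parameter space $\F$ consists of all $f:\R^d\to\Theta:=[\lambda_0,\lambda_1]^J$ with the following regularity. With $k=\lceil\beta\rceil-1$, the derivatives of orders $1,\dots,k$ are bounded by $L$, and those of order $k$ are $(\beta-k)$-H\"older with constant $L$. For $\beta=1$ this says that $f$ is $L$-Lipschitz.

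\smallskip
We compare the observations of $X$ and of $Y$ at the times $t_i=i/n$, as $N\to\infty$ with $n=n_N$ arbitrary. Two sequences of experiments are asymptotically equivalent if their Le Cam $\Delta$-distance tends to zero. Every procedure in one of them then has a counterpart in the other with the same asymptotic risk, for all bounded losses (see \cite{LY} and the Appendix). Kurtz's coupling \cite{Ku}, which keeps $X$ and $Y$ within $O(N^{-1}\log N)$ of each other, does not settle this question. It depends on $f$, and inference is sensitive to the fine structure of the increments.

We show that equivalence holds exactly when $n=o(N^\gamma)$. For a given $\beta$ the exponent takes one of three values, selected by a linear algebra condition on the jump vectors. With Lipschitz rates, for example, $\gamma=5/6$ for the jumps of the SIR epidemic, $\gamma=3/4$ for those of a birth and death process, and $\gamma=1/2$ once twin births are also allowed. The condition $n\varepsilon\to\infty$ of \cite{MN,Ma} reads here $n\gg\sqrt N$. In the present problem there is also an \emph{upper} limit on the sampling frequency, and in the third case the two conditions are incompatible.

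For $n=o(\sqrt N)$ the equivalence follows from a local limit theorem. That argument stops at $n\asymp\sqrt N$, where the skewness of the increments of $X$ becomes detectable. Beyond this point the skewness has to be removed, or created, without knowledge of $f$ and without loss of information. We do this on blocks of increments, by a coupling in which the block mean is slightly rotated towards the block covariance (Lemma \ref{lem:coupling}). The coupling is centred at an estimator computed from the earlier blocks. For the converse, we find directions in which the two Fisher informations differ slightly, and we add up this difference over many independent testing problems.

Section 2 reviews the closest earlier results. The theorems are stated and discussed in Section 3 and proved in Section 4. The Appendix collects the facts from Le Cam's theory that we use.

\section{Existing literature}

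The following works are the closest to ours. We know of no earlier necessary and sufficient condition for the equivalence of \eqref{eq:X} and \eqref{eq:Y} over a nonparametric class.

\begin{itemize}
\item \emph{Asymptotic equivalence of discretely observed diffusion processes and their Euler scheme: small variance case}, \cite{Ma}. This paper is our starting point. It compares the scalar diffusion $dy_t=f(y_t)dt+\varepsilon\sigma(y_t)dW_t$ with its Euler scheme when $n\varepsilon\to\infty$, for unknown Lipschitz $f$ and known $\sigma$, and it names epidemic data among the applications. Constant $\sigma$ was treated in \cite{MN} and fixed $\varepsilon$ in \cite{GL}. In \eqref{eq:Y} the diffusion matrix depends on the parameter, so these results do not apply.

\item \emph{Approximation of epidemic models by diffusion processes and their statistical inference}, \cite{GLV}. For parametric rates, the authors build contrast estimators from \eqref{eq:Y}. They prove asymptotic normality for fixed $n$ and test the estimators on simulated epidemics.

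\item \emph{Asymptotic equivalence of estimating a Poisson intensity and a positive diffusion drift}, \cite{GLN}. A scalar diffusion with positive drift and known small variance, observed continuously until a hitting time, is shown to be equivalent to a Poisson intensity model.

\item \emph{Statistical inference across time scales}, \cite{DH}. This is the case of jumps $\pm1$ with equal constant rates. In our notation, equivalence with the Gaussian model is proved for $n$ below $N^{1/5}$, up to a logarithm, and the authors expect this restriction to be superfluous. The indistinguishability of coarsely sampled compound Poisson processes with matching moments is studied in \cite{Du}; this is the mechanism behind our third case.

\item \emph{Statistical convergence of Markov experiments to diffusion limits}, \cite{KMW}. A sufficiently sparse sample of a Markov chain with transition densities is shown to be close in total variation to a sample of its diffusion limit. Proposition \ref{prop:sparse} below is a lattice, small variance analogue.
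\end{itemize}

We also borrow several techniques. The coupling of likelihood ratios around a preliminary estimator is due to Le Cam and Nussbaum \cite{LY,Nu}. Smoothing counts by uniform noise is used in \cite{BCLZ}. Lower bounds on $\Delta$ through a thresholded Hamming loss appear in \cite{RS}.

\section{Main results}

Let $\Qi_X^n$, $\Qi_Y^n$ and $\Qi_Z^n$ be the experiments with parameter space $\F$ generated by $(X_{t_i})_{i\le n}$, $(Y_{t_i})_{i\le n}$ and $(Z_i)_{i\le n}$. Let $\mo_X$ be the experiment generated by the whole path of $X$. We classify sets of jump vectors by means of the linear maps $b$ and $(b,a)$ on $\R^J$:
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
Type I: & $b$ is injective, & $\gamma=\gamma_1:=\frac{4\beta+1}{4\beta+2}$;\\
Type II: & $b$ is not injective, but $(b,a)$ is, & $\gamma=\gamma_2:=\frac{2\beta+1}{2\beta+2}$;\\
Type III: & $(b,a)$ is not injective, & $\gamma=\frac12$.
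\end{tabular}
\end{center}
The distance $\Delta$ is normalized to take values in $[0,1]$, and all limits are as $N\to\infty$.

\begin{theorem}\label{teo1}
Assume (H1) and (H2). If $n/N^\gamma\to0$, then $\Delta(\Qi_X^n,\Qi_Y^n)\to0$.
\end{theorem}

\begin{theorem}\label{teo2}
Assume (H1) and (H2). If $n/N^\gamma$ does not tend to $0$, then neither does $\Delta(\Qi_X^n,\Qi_Y^n)$. If $n/N^\gamma\to\infty$, then $\Delta(\Qi_X^n,\Qi_Y^n)\to1$.
\end{theorem}

\begin{corollary}\label{cor}
Assume (H1), (H2), $n/\sqrt N\to\infty$ and $n/N\to0$. Then both theorems hold with $\Qi_Z^n$ in place of $\Qi_Y^n$. For Type I, one may also replace $\Qi_X^n$ by $\mo_X$.
\end{corollary}

\begin{remark}
The SIR jumps $(-1,1),(0,-1)$ are of Type I. The birth and death jumps $\pm1$ are of Type II, and so are the SIRS and Lotka--Volterra jumps $(-1,1),(0,-1),(1,0)$. The set $\{-1,1,2\}$ is of Type III, as is every set with $J>d(d+3)/2$.
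\end{remark}

\subsection{Discussion}

The three thresholds come from one formula. Put
\begin{equation}\label{eq:rho}
\rho=N^{-\frac{\beta}{2\beta+1}}\ \text{(Type I)},\qquad \rho=n^{-\frac{\beta}{2\beta+1}}\ \text{(Type II)},\qquad \rho=1\ \text{(Type III)}.
\end{equation}
This is the accuracy with which the rates are recovered from local means and covariances of the increments. One increment of $X$ has skewness of order $\sqrt{n/N}$, and we can correct it up to a relative error $\rho$. Over $n$ increments the squared errors add up to $n^2\rho^2/N$, which tends to zero exactly when $n=o(N^\gamma)$. The dimension plays no role because the data concentrate along a curve.

The equivalence fails for a different reason in each type. In Type I, the quadratic variation of $Y$ supplies information that even the complete path of $X$ lacks. In Type II, skewness correlates the empirical mean and the empirical covariance of the increments of $X$, which are independent for Gaussian increments. In Type III, third moments identify rates that \eqref{eq:Y} cannot distinguish.

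Theorem \ref{teo2} concerns the full class $\F$, whereas Theorem \ref{teo1} passes to every subfamily. It also covers rates that agree with an element of $\F$ only on a tube of fixed width around their deterministic trajectory, since $X$ and $Y$ leave such a tube with probability $O(1/N)$. An example is the SIR model with mass action rates, a starting point in the open quadrant, and constants in a compact subset of $(0,\infty)^2$. For smooth families of this kind, of Type I or II, $\beta$ can be taken arbitrarily large. Equivalence then holds for $n\le N^{1-c}$, for any $c>0$. This applies in particular to the model of \cite{DH} on compact parameter sets.

We do not treat partial observation, trajectories along which a rate vanishes, or $\beta<1$.

\section{Proofs}

Constants $c,C$ and $O(\cdot)$ terms are uniform in $f$, $N$, the block lengths and $\theta\in\Theta':=[\lambda_0/2,2\lambda_1]^J$. They may depend on $p$ in an $L^p$ norm $\|\cdot\|_p$. We always take $N$ large, and we put
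$$m=N/n,\qquad \tau=m^{-1/2}.$$
Only $m\ge1$ will be needed. We allow $n$ to be a real number, in which case there are $\lfloor n\rfloor$ observations.

Let $P^*_\theta$ be the law of independent Poisson variables $\Pi_r$ with means $m\theta_r$. Let $P_\theta$ be the law of $S=\sum_r\Pi_rv_r$, and let $Q_\theta=\mathcal N(mb(\theta),ma(\theta))$. Under both $P_\theta$ and $Q_\theta$, the vector $\xi=\tau(S-mb(\theta))$ is centred, has covariance $a(\theta)$, and has bounded moments of every order. The explicit formulas for $P^*$ and $Q$, and data processing for $P$, give
\begin{equation}\label{eq:KL}
\KL(R_\theta,R_{\theta'})\le Cm|\theta-\theta'|^2,\qquad R\in\{P^*,P,Q\}.
\end{equation}

For $F:\R^d\to\Theta$, the \emph{$(R,F)$-chain} is defined by $x_{i+1}=x_i+S_i/N$, where $S_i$ has law $R_{F(x_i)}$ given the past. For $R=P^*$ we mean the $(P,F)$-chain with the counts $\Pi_r$ observed as well. Let $\phi_t$ be the flow of $\dot x=b(f(x))$ and set
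$$\bar f(x)=n\int_0^{1/n}f(\phi_t(x))\,dt .$$
This function takes values in $\Theta$, is $C$-Lipschitz, and satisfies $|\bar f-f|\le C/n$.

The proof of Theorem \ref{teo1} passes through six models:
\begin{enumerate}[($\M_1$)]
\item the sample of $X$;
\item the $(P,\bar f)$-chain;
\item the same chain, with its parameter updated only at the start of each block;
\item the Gaussian analogue of $\M_3$;
\item the $(Q,\bar f)$-chain;
\item the sample of $Y$.
\end{enumerate}
Proposition \ref{prop:chain} compares $\M_1$ with $\M_2$ and $\M_5$ with $\M_6$. The bound \eqref{eq:freeze} compares $\M_2$ with $\M_3$ and $\M_4$ with $\M_5$. The main work is to show that $\Delta(\M_3,\M_4)\to0$.

\subsection{Poisson and Gaussian autoregressions}

\begin{prop}\label{prop:chain}
Let $1\le n\le N$.
\begin{enumerate}[(i)]
\item The sample of $X$ is within $Cn^{-1/2}$ of the $(P,\bar f)$-chain in total variation.
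\item The sample of $Y$ is within $C(n^{-1/2}+\tau)$ of the $(Q,\bar f)$-chain in total variation.
\item The $(R,\bar f)$-chain is within $C\sqrt N/n$ of the $(R,f)$-chain in total variation.
\item The $\Delta$-distance between $\mo_X$ and the $(P^*,f)$-chain is at most $C(\sqrt N/n+n^{-1/2})$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Let $X'$ have the rates $Nf_r(\phi_{t-t_i}(X'_{t_i}))$ on $(t_i,t_{i+1}]$. Its sample is the $(P,\bar f)$-chain. On this interval, $X'_t-\phi_{t-t_i}(X'_{t_i})$ is a martingale with second moment at most $C/(Nn)$. By the likelihood formula for point processes, the Kullback divergence of the law of $X'$ from that of $X$ is at most $CN\cdot(Nn)^{-1}=C/n$.

(ii) Let $Y'$ solve \eqref{eq:Y} with the drift replaced by $b(f(\phi_{t-t_i}(Y'_{t_i})))$ on $(t_i,t_{i+1}]$. By Girsanov's theorem, the divergence of $Y'$ from $Y$ is again at most $C/n$. Condition on $Y'_{t_i}=y$, and put $\epsilon=(Nn)^{-1/2}$ and $U_s=\epsilon^{-1}(Y'_{t_i+s/n}-\phi_{s/n}(y))$. Then
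$$N(Y'_{t_{i+1}}-y)=mb(\bar f(y))+\sqrt m\,U_1 .$$
The process $U$ is a driftless diffusion whose matrix $\mathsf a(s,u)=a(f(\phi_{s/n}(y)+\epsilon u))$ is uniformly elliptic and $C\epsilon$-Lipschitz in $u$.

We freeze this matrix at the terminal point, as in \cite{BP}. Write $\varphi_A$ for the $\mathcal N(0,A)$ density. For $\psi$ continuous with compact support and $|\psi|\le1$, set
$$A(s,z)=\int_s^1\mathsf a(t,z)\,dt,\qquad \Psi(s,u)=\int\psi(z)\varphi_{A(s,z)}(z-u)\,dz .$$
Replacing $A(s,z)$ by $A(s,u)$ changes $\Psi(s,u)$ by at most $C\epsilon\sqrt{1-s}$. In particular, $\Psi(s,\cdot)\to\psi$ uniformly as $s\to1$. Moreover,
$$\Big|\partial_s\Psi+\tfrac12\mathsf a(s,u):\nabla^2\Psi\Big|
=\tfrac12\Big|\int\psi(z)\big(\mathsf a(s,u)-\mathsf a(s,z)\big):\nabla^2\varphi_{A(s,z)}(z-u)\,dz\Big|\le\frac{C\epsilon}{\sqrt{1-s}} .$$
It\^o's formula therefore gives $|\E\psi(U_1)-\int\psi\varphi_{A(0,0)}|\le C\epsilon$. Since $A(0,0)=a(\bar f(y))$, each transition of $Y'$ is within $C\epsilon$ of that of the $(Q,\bar f)$-chain in total variation. Finally, $n\epsilon=\tau$.

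(iii) By \eqref{eq:KL} and the chain rule, the divergence is at most $Cnm/n^2$.

(iv) Argue as in (i) with the rates $Nf_r(X'_{t_i})$. The divergence is now at most $C(N/n^2+1/n)$. For this process, the numbers of jumps of each kind in each interval are sufficient, and they form the $(P^*,f)$-chain. If $n$ is not an integer, the last incomplete interval remains; we use (iv) in that case only for a submodel in which this interval carries no information (see Section \ref{sec:lower}, Step 3).
\end{proof}

Let $p_\theta$ be the mass function of $P_\theta$ and $q_\theta$ the density of $Q_\theta$. Define a cubic polynomial $g_\theta$ by
\begin{equation}\label{eq:g}
g_\theta\,\varphi_{a(\theta)}=-\frac16\sum_r\theta_r\,\partial_{v_r}^3\varphi_{a(\theta)} .
\end{equation}
We need the lattice Edgeworth expansion \cite{BR} in the following form.

\begin{lemma}\label{lem:edge}
Fix $A,B>0$. For large $m$, let $k\in\Z^d$ be such that $\xi=\tau(k-mb(\theta))$ satisfies $|\xi|\le 2B\sqrt{\log m}$. Then
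$$\log\frac{p_\theta(k)}{q_\theta(k)}=\tau g_\theta(\xi)+\tau^2\tilde g_{\theta,m}(\xi)+O(m^{-A}).$$
Here $\tilde g_{\theta,m}$ is a polynomial of bounded degree whose coefficients are bounded in $C^2(\Theta')$, uniformly in $m$.
\end{lemma}

\begin{proof}
The characteristic function of $\xi$ is $\exp\{m\sum_r\theta_r(e^{i\tau z\cdot v_r}-1-i\tau z\cdot v_r)\}$. By (H1), its modulus is at most $e^{-c|z|^2}$ on $\sqrt m\,[-\pi,\pi]^d$. Expand it in powers of $\tau$ for $|z|\le m^{1/10}$ and apply Fourier inversion. For every $j_0$ this gives
$$m^{d/2}\Big|p_\theta(k)-q_\theta(k)\Big(1+\sum_{j\le j_0}\tau^jg_{j,\theta}(\xi)\Big)\Big|\le C\tau^{j_0+1},$$
where the $g_{j,\theta}$ are polynomials with coefficients smooth in $\theta$, and $g_{1,\theta}=g_\theta$. In the stated range, $m^{d/2}q_\theta(k)\ge cm^{-CB^2}$. Take $j_0$ large, divide by $q_\theta(k)$, and expand the logarithm to a high order.
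\end{proof}

We call $\{|\xi|\le B\sqrt{\log m}\}$ the \emph{bulk}. Given $A$, we choose $B$ so large that its complement has probability $O(m^{-A})$ under $P_\theta$ and $Q_\theta$, also after a bounded shift of $\xi$. This is possible by Bernstein's inequality. When $m\ge N^c$, we fix $A$ so large that these errors are $O(N^{-20})$. We call any $O(N^{-5})$ term \emph{negligible}.

Let $\mathcal U$ be the uniform law on $[-\frac12,\frac12)^d$. On the bulk, the logarithm of the ratio of the densities of $P_\theta*\mathcal U$ and $Q_\theta$ is $O(\tau(1+|\xi|)^C)$. Hence, for large $m$, the Hellinger distance satisfies
\begin{equation}\label{eq:jitter}
H^2(P_\theta*\mathcal U,Q_\theta)\le C/m .
\end{equation}

\subsection{Proof of Theorem \ref{teo1}}

Passing to subsequences, we may assume that either $n=o(\sqrt N)$ or $n\ge c\sqrt N$. Step 1 treats the first case. For the second, Steps 2 and 3 construct a kernel for one block, Step 4 chooses the blocks and the preliminary estimators, and Step 5 assembles the kernels.

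\medskip\noindent\textbf{Step 1.} Sparse samples.

\begin{prop}\label{prop:sparse}
If $n=o(\sqrt N)$, then $\Delta(\Qi_X^n,\Qi_Y^n)\to0$ for all three types.
\end{prop}

\begin{proof}
Let $U_0=0$ and let $U_1,U_2,\dots$ be independent with law $\mathcal U$. Rounding recovers $X_{t_i}$ from $X_{t_i}+U_i/N$. It therefore suffices to show that the total variation distance between $(X_{t_i}+U_i/N)_i$ and $(Y_{t_i})_i$ tends to zero. Refining the grid cannot decrease this distance, so we may replace $n$ by $n\lceil N^{1/4}/n\rceil$ and assume $n\to\infty$. By Proposition \ref{prop:chain} we may then work with the two chains.

Let $(x_i)$ be the $(P,\bar f)$-chain and $z_i=x_i+U_i/N$. Given the past, $N(z_{i+1}-z_i)$ has law $P_{\bar f(x_i)}*\mathcal U$ shifted by $-U_i$. By \eqref{eq:jitter} and \eqref{eq:KL}, its squared Hellinger distance from $Q_{\bar f(z_i)}$ is at most $C/m$. Since $n/m=n^2/N\to0$, Lemma \ref{lem:seq} concludes the proof.
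\end{proof}

This settles Type III. For the rest of the proof the type is I or II, and $c\sqrt N\le n=o(N^\gamma)$. With $\alpha=1/(8\beta+4)$ and $\rho$ as in \eqref{eq:rho}, we then have
\begin{equation}\label{eq:regime}
m\ge N^{2\alpha},\qquad n\rho^2/m\to0,\qquad n\rho^2=o(N^{1/4}).
\end{equation}

\medskip\noindent\textbf{Step 2.} A coupling of two blocks. Fix $\theta^0\in\Theta'$. In this step and the next, we apply $a(\theta^0)^{-1/2}$ to $\R^d$ and keep the notation, so that $a(\theta^0)=I$. This leaves likelihood ratios unchanged and alters norms by bounded factors. For a symmetric matrix $T$ put
$$\Gamma T=\frac12\sum_r\theta^0_r\,(v_r^\top Tv_r)\,v_r .$$
By \eqref{eq:g}, $\nabla g_{\theta^0}(\xi)=\Gamma(\xi\xi^\top-I)$. For a sample $\xi=(\xi_1,\dots,\xi_\ell)$ write
$$G_\xi=\frac1{\sqrt\ell}\sum_i\xi_i,\qquad T_\xi=\frac1{\sqrt\ell}\sum_i(\xi_i\xi_i^\top-I),\qquad V_\xi=\sum_i(\xi_i-\bar\xi)(\xi_i-\bar\xi)^\top,$$
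so that $\sqrt\ell\,T_\xi=V_\xi+G_\xi G_\xi^\top-\ell I$.

\begin{lemma}\label{lem:coupling}
Let $\ell\ge1$. Let $\xi_i=\tau(S_i-mb(\theta^0))$, with $S_1,\dots,S_\ell$ independent of law $P_{\theta^0}$, and let $\eta_1,\dots,\eta_\ell$ be independent standard normal vectors. The two samples can be coupled so that
$$\|T_\xi-T_\eta\|_2\le C\big(\tau+(\ell m)^{-1/4}\big),\qquad
\|G_\xi-\tau\Gamma T_\xi-G_\eta\|_2\le C\big(\tau^2+(\ell m)^{-1/2}\big).$$
\end{lemma}

\begin{proof}
We use the following result of Bobkov \cite{Bo}. If $X_k$ are independent centred real variables whose variances sum to $1$, then the quantile coupling of $\sum X_k$ with a standard normal $\zeta$ satisfies $\E|\sum X_k-\zeta|^4\le C\sum\E X_k^6$. In particular, for a Poisson variable $\Pi$ with mean $\nu\ge c$ and for a chi-square variable,
\begin{equation}\label{eq:quantile}
\|\Pi-\nu-\sqrt\nu\,\zeta\|_4\le C,\qquad \|\chi_k^2-k-\sqrt{2k}\,\zeta\|_4\le C .
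\end{equation}

\emph{(a) Matching the sums.} For each $r$, throw an infinite sequence of balls of colour $r$ independently and uniformly into $\ell$ boxes. Let $\Pi_r,\Pi'_r$ be independent Poisson variables with mean $\ell m\theta_r^0$. Let $\Pi_{r,i}$ and $\Pi'_{r,i}$ count the balls in box $i$ among the first $\Pi_r$ and the first $\Pi'_r$ balls of colour $r$. Each of the two arrays consists of independent Poisson variables with means $m\theta^0_r$.

Using independent randomizations, couple each $\Pi'_{r,i}$ with a normal $\zeta'_{r,i}$ and each $\Pi_r$ with a normal $\zeta_r$, as in \eqref{eq:quantile}. The variables $\zeta_{r,i}=\zeta'_{r,i}-\bar\zeta'_r+\zeta_r/\sqrt\ell$ are then independent and standard normal. Put
$$\xi_i=\tau\sum_r(\Pi_{r,i}-m\theta^0_r)v_r,\qquad \eta^\circ_i=\sum_r\sqrt{\theta_r^0}\,\zeta_{r,i}v_r,$$
and define $\xi'_i,\eta'_i$ in the same way from the primed variables. By construction,
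\begin{equation}\label{eq:Gmatch}
V_{\eta^\circ}=V_{\eta'},\qquad \|G_\xi-G_{\eta^\circ}\|_4\le C(\ell m)^{-1/2}.
\end{equation}
The pairs $(\xi'_i,\eta'_i)$ are independent. Their two components have the same mean and covariance, and $\|\xi_i'-\eta_i'\|_4\le C\tau$. Hence $\|V_{\xi'}-V_{\eta'}\|_2\le C\tau\sqrt\ell$.

To compare $V_\xi$ with $V_{\xi'}$, write
$$mV_\xi=\sum_{r,s}v_rv_s^\top\sum_{k\le\Pi_r,\ k'\le\Pi_s}\Big(\I\{\text{balls $(r,k)$ and $(s,k')$ share a box}\}-\frac1\ell\Big),$$
and likewise for $\xi'$. The terms belonging to different unordered pairs of distinct balls are centred and orthogonal, with variance at most $1/\ell$. The expected number of such pairs occurring in only one of the two sums is $O((\ell m)^{3/2})$. The terms pairing a ball with itself contribute at most $C\sum_r|\Pi_r-\Pi_r'|$ to the difference. Conditioning on the totals, we get
$$\E|V_\xi-V_{\xi'}|^2\le \frac{C}{m^2}\Big(\frac{(\ell m)^{3/2}}\ell+\ell m\Big)=C\ell\big((\ell m)^{-1/2}+\tau^2\big).$$
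Together with \eqref{eq:Gmatch}, these bounds give
\begin{equation}\label{eq:Tmatch}
\|T_\xi-T_{\eta^\circ}\|_2\le C\big(\tau+(\ell m)^{-1/4}\big).
\end{equation}
If $\ell\le d$, then $\tau\|\Gamma T_\xi\|_2\le C(\ell m)^{-1/2}$, and we take $\eta=\eta^\circ$.

\emph{(b) Rotation.} Let $\ell>d$. The Wishart matrix $V_{\eta^\circ}$ is independent of $G_{\eta^\circ}$. By Bartlett's decomposition \cite{Mu}, it equals $BB^\top$, where $B$ is lower triangular with independent entries. These are standard normal below the diagonal, and $B_{jj}\ge0$ with $B_{jj}^2\sim\chi^2_{\ell-j}$. Write each $B_{jj}$ as an increasing function of a standard normal variable. Then $B=B(\zeta)$, where $\zeta=(\zeta_{jk})_{j\ge k}$ is standard normal and independent of $G_{\eta^\circ}$.

The monotone map from the standard normal law to a law with a log-concave density relative to it is $1$-Lipschitz \cite{Ca}. This applies to the chi laws, so $\zeta\mapsto B(\zeta)$ is $1$-Lipschitz. Let $\mathcal L\zeta$ be the symmetric matrix with entries $\sqrt2\zeta_{jj}$ on the diagonal and $\zeta_{jk}$ below it. By \eqref{eq:quantile}, $\|B-\sqrt\ell I\|_4\le C$ and $\|BB^\top-\ell I-\sqrt\ell\,\mathcal L\zeta\|_2\le C$. Thus
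\begin{equation}\label{eq:bartlett}
\|T_{\eta^\circ}-\mathcal L\zeta\|_2\le C\ell^{-1/2}.
\end{equation}
Now define
$$\begin{pmatrix}G^*\\ \zeta^*\end{pmatrix}=\exp\left\{\tau\begin{pmatrix}0&-\Gamma\mathcal L\\ (\Gamma\mathcal L)^\top&0\end{pmatrix}\right\}\begin{pmatrix}G_{\eta^\circ}\\ \zeta\end{pmatrix}.$$
The exponential is an orthogonal matrix, so $(G^*,\zeta^*)$ is again standard normal. Draw $\eta$ from the conditional law of a standard normal sample given $G_\eta=G^*$ and $V_\eta=B(\zeta^*)B(\zeta^*)^\top$. Then $\eta$ is a standard normal sample.

The rotation moves $(G_{\eta^\circ},\zeta)$ by $O(\tau)$ in $L^4$. The Lipschitz property of $B$ therefore gives $\|T_\eta-T_{\eta^\circ}\|_2\le C\tau$, and the first claim follows from \eqref{eq:Tmatch}. Also $\|G^*-G_{\eta^\circ}+\tau\Gamma\mathcal L\zeta\|_2\le C\tau^2$. The second claim follows from \eqref{eq:Gmatch}--\eqref{eq:bartlett} and the inequality $\tau(\ell m)^{-1/4}\le\tau^2+(\ell m)^{-1/2}$.
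\end{proof}

\medskip\noindent\textbf{Step 3.} A kernel for one block. Let $(R,R')$ be either $(P,Q)$ or $(Q,P)$. Undoing the standardization in Lemma \ref{lem:coupling} gives a coupling of $R_{\theta^0}^{\otimes\ell}$ and $R'^{\otimes\ell}_{\theta^0}$. Let $K_{\theta^0,\ell}$ be the conditional law of the $R'$-sample given the $R$-sample.

\begin{prop}\label{prop:block}
Let $\ell\le N$ and let $\theta\in\Theta$ satisfy
\begin{equation}\label{eq:local}
\ell m|b(\theta-\theta^0)|^2+\ell|\theta-\theta^0|^2\le N^{-\alpha/2}.
\end{equation}
Put
$$\kappa=\ell|\theta-\theta^0|^2\big(m^{-1}+(\ell m)^{-1/2}\big)+|b(\theta-\theta^0)|^2+N^{-2}.$$
Then $H^2(K_{\theta^0,\ell}R_\theta^{\otimes\ell},R'^{\otimes\ell}_\theta)\le C\kappa$. Moreover, let the input have law $R_\theta^{\otimes\ell}$, and let $\D$ be the sum of the outputs minus the sum of the inputs. There is an event $\Omega$, determined by the input and the output, such that
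\begin{equation}\label{eq:D}
\p(\Omega^c)\le CN^{-2},\qquad |\E\,\D\I_\Omega|^2\le C\ell m\kappa,\qquad \E|\D|^2\I_\Omega\le C\ell .
\end{equation}
\end{prop}

\begin{proof}
Write $\E_0$ for expectation under the coupling. Let $L_P(\xi)$ and $L_Q(\eta)$ be the likelihood ratios of $\theta$ against $\theta^0$ for the two samples. Under $\theta$, the pair (input, output) has density $L_R$ with respect to the coupling. The measure with density $L_{R'}$ has output marginal $R'^{\otimes\ell}_\theta$. Hence the squared Hellinger distance is at most $\E_0(\sqrt{L_P}-\sqrt{L_Q})^2$.

Put $u=\theta-\theta^0$ and $\mu=\sqrt m\,b(u)$, and note that $\tau|\mu|\le C|u|$. For one Gaussian observation, the log-likelihood ratio is
$$\Lambda_Q(\eta)=\mu'\cdot\eta+\tfrac12\eta^\top A'\eta+\text{const},\qquad \mu'=a(\theta)^{-1}\mu,\quad A'=I-a(\theta)^{-1},$$
where $|A'|\le C|u|$ and $|\mu'-\mu|\le C|u||\mu|$. Apply Lemma \ref{lem:edge} at $(\theta,\xi-\mu)$ and at $(\theta^0,\xi)$, and subtract. On the bulk we obtain
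\begin{equation}\label{eq:LambdaP}
\Lambda_P(\xi)=\Lambda_Q(\xi)-\tau\,\mu'\cdot\Gamma(\xi\xi^\top-I)+h(\xi)+O(N^{-20}),
\end{equation}
where $h$ is a polynomial of bounded degree with coefficients $O(\tau|u|+\tau|\mu|^2)$.

Let $\Omega_P$ be the event that all the $\xi_i$ lie in the bulk and $|\log L_P|\le1$. Define $\Omega_Q$ likewise, and set $\Omega=\Omega_P\cap\Omega_Q$. On the bulk, both $|\Lambda_P|$ and $|\Lambda_Q|$ are at most $s=(|\mu|+|u|+N^{-20})(\log N)^C$, and $\ell s^2\le N^{-\alpha/3}$ by \eqref{eq:local}. Expanding the exponential in $\E_0[e^{\Lambda}\I_{\rm bulk}]=1-O(N^{-20})$ shows that $\Lambda\I_{\rm bulk}$ has mean $O(s^2+N^{-20})$ under $\theta^0$. The same argument with $-\Lambda$ applies under $\theta$. By Hoeffding's inequality, $\Omega_P^c$ and $\Omega_Q^c$ have negligible probability under both parameters. Since $L_P\le e$ on $\Omega_P$ and $L_Q\le e$ on $\Omega_Q$, it follows that
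\begin{equation}\label{eq:bad}
\E_0(1+L_P+L_Q)\I_{\Omega^c}\ \text{ is negligible.}
\end{equation}

By \eqref{eq:LambdaP}, on $\Omega$ and up to a negligible term, $\log L_P-\log L_Q=c_0+\Xi$. Here $c_0$ is deterministic and
$$\Xi=\sqrt\ell\,\mu'\cdot(G_\xi-\tau\Gamma T_\xi-G_\eta)+\tfrac12\sqrt\ell\,A':(T_\xi-T_\eta)+\sum_i\big(h(\xi_i)-\E_0h(\xi_i)\big).$$
Lemma \ref{lem:coupling} gives
$$\E_0\Xi^2\le C\Big[\ell|\mu|^2\Big(\tau^4+\frac{\tau^2}\ell\Big)+\ell|u|^2\big(\tau^2+(\ell m)^{-1/2}\big)+\ell\tau^2|\mu|^4\Big]\le C\kappa,$$
where we used $\tau|\mu|=|b(u)|\le C|u|$ and $\ell|\mu|^2\le 1$.

On $\Omega$ we have $L_P-L_Q=w\,(\log L_P-\log L_Q)$, with a random $w\in[e^{-1},e]$. By \eqref{eq:bad}, $\E_0(L_P-L_Q)\I_\Omega$ is negligible. This forces $|c_0|\le C\sqrt\kappa$. Therefore
\begin{equation}\label{eq:L2}
\E_0(L_P-L_Q)^2\I_\Omega\le C\kappa,
\end{equation}
and the Hellinger bound follows from \eqref{eq:bad} and \eqref{eq:L2}.

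It remains to prove \eqref{eq:D}. Its first part is contained in \eqref{eq:bad}. We have $\D=\pm\sqrt{\ell m}\,(G_\eta-G_\xi)$ and $\E_0|G_\eta-G_\xi|^2\le C\tau^2$, which gives the third part. The two models have the same mean, so $\E_0L_PG_\xi=\E_0L_QG_\eta$. Using \eqref{eq:bad} and the Cauchy--Schwarz inequality on $\Omega^c$, we get
$$\E_0L_P(G_\eta-G_\xi)\I_\Omega=\E_0(L_P-L_Q)G_\eta\I_\Omega+O(N^{-2})=O(\sqrt\kappa).$$
This is the second part when $R=P$. The case $R=Q$ is symmetric.
\end{proof}

\medskip\noindent\textbf{Step 4.} Blocks and preliminary estimators. By \eqref{eq:regime} we can choose $M=M_N$ such that
\begin{equation}\label{eq:M}
M/\sqrt N\to\infty,\qquad M\le\sqrt N\log N,\qquad n\rho^2\sqrt{M/N}\to0 .
\end{equation}
Put $\ell=\max(1,\lfloor n/M\rfloor)$, so that $\ell/n\le CN^{-1/2}$. Define $i_0=0$ and, until $n$ is reached,
$$i_{j+1}=i_j+\ell_j,\qquad \ell_j=\min\big\{\ell,\ n-i_j,\ \max(1,\lfloor i_jN^{-\alpha}\rfloor)\big\}.$$
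The number of blocks is at most $n/\ell+CN^\alpha\log N\le CM$.

In the models $\M_3$ (with $R=P$) and $\M_4$ (with $R=Q$), the increments $S_i$ for $i_j\le i<i_{j+1}$ are, given the earlier ones, independent with law $R_{\theta_j}$, where $\theta_j=\bar f(x_{i_j})$. By \eqref{eq:KL}, the divergence of such a block chain from the $(R,\bar f)$-chain is at most
\begin{equation}\label{eq:freeze}
CN\Big(\frac{(\ell-1)^2}{n^2}+\frac{\ell-1}{nN}\Big)\le C\Big(\frac N{M^2}+\frac1M\Big)\longrightarrow0 .
\end{equation}
Set $\rho_1=N^{-\beta/(2\beta+1)}$.

\begin{lemma}\label{lem:pilot}
For $i_j\ge N^\alpha$ there is an estimator $\hat\theta_j$, based on $S_0,\dots,S_{i_j-1}$ and taking finitely many values in $\Theta'$, such that in $\M_3$ and $\M_4$, for every $p\ge2$,
$$\|b(\hat\theta_j-\theta_j)\|_p^2\le C\Big(\rho_1^2+\frac1{mi_j}\Big),\qquad \|\hat\theta_j-\theta_j\|_p^2\le C\Big(\rho^2+\frac1{i_j}\Big).$$
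\end{lemma}

\begin{proof}
Write $S_i=mb(\vartheta_i)+\sqrt m\,\xi_i$, where $\vartheta_i$ is the parameter of the block containing $i$. The $\xi_i$ are martingale differences with conditional covariance $a(\vartheta_i)$ and bounded moments. Burkholder's inequality, Gronwall's lemma and the bound $\ell/n\le CN^{-1/2}$ give $\|x_i-\phi_{t_i}(x_0)\|_p\le CN^{-1/2}$. Hence
\begin{equation}\label{eq:track}
\|\vartheta_i-F(t_i)\|_p\le CN^{-1/2},\qquad F(t):=f(\phi_t(x_0)).
\end{equation}
By (H2) and the differential equation, $F$ has bounded H\"older norm of order $\beta$.

For large $w$, least squares provides weights $\omega_1,\dots,\omega_w$ with $|\omega_k|\le C/w$ and $\sum_k\omega_kh(k)=h(0)$ for all polynomials $h$ of degree less than $\beta$. Put
$$\hat b=\frac1m\sum_{k\le w}\omega_kS_{i_j-k},\qquad w=\min\big(i_j,\lfloor nN^{-1/(2\beta+1)}\rfloor\big).$$
By \eqref{eq:track} and Burkholder's inequality,
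$$\|\hat b-b(\theta_j)\|_p\le C\big((w/n)^\beta+N^{-1/2}+(wm)^{-1/2}\big)\le C\big(\rho_1+(mi_j)^{-1/2}\big).$$
For Type I the map $b$ is bijective, and we set $\tilde\theta=b^{-1}(\hat b)$.

For Type II we also use
$$\hat a=\frac1{2m}\sum_{k\le w}\omega_k(S_{i_j-k}-S_{i_j-k-1})^{\otimes2},\qquad w=\min\big(i_j-1,\lfloor n^{2\beta/(2\beta+1)}\rfloor\big).$$
By \eqref{eq:track}, $\tau(S_i-S_{i-1})=\xi_i-\xi_{i-1}+O(n^{-1/2})$ in every $L^p$. Moreover, $(\xi_i-\xi_{i-1})^{\otimes2}-a(\vartheta_i)-a(\vartheta_{i-1})$ is a sum of martingale differences at times $i$ and $i-1$. Thus
$$\|\hat a-a(\theta_j)\|_p\le C\big((w/n)^\beta+w^{-1/2}\big)\le C(\rho+i_j^{-1/2}).$$
Let $\theta'$ be the image of $(\hat b,\hat a)$ under a linear left inverse of $(b,a)$, and let $b^+$ be a linear right inverse of $b$. Set $\tilde\theta=\theta'+b^+(\hat b-b(\theta'))$, so that $b(\tilde\theta)=\hat b$.

In both types $\tilde\theta$ satisfies the stated bounds. In particular, $\p(\tilde\theta\notin\Theta')$ is smaller than every power of $1/N$. Take for $\hat\theta_j$ the point nearest to $\tilde\theta$ in a finite $N^{-1}$-net of $\Theta'$.
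\end{proof}

For $i_j\ge N^\alpha$ we have $\ell_jm\rho_1^2\le CN^{-1/6}$, $\ell_j\rho^2\le CN^{-1/4}$ and $\ell_j/i_j\le N^{-\alpha}$. Let $\Omega'_j$ be the event that $(\theta,\theta^0,\ell)=(\theta_j,\hat\theta_j,\ell_j)$ satisfies \eqref{eq:local}. By Markov's inequality with $p$ large, it has probability $1-O(N^{-2})$.

\medskip\noindent\textbf{Step 5.} The global kernel. We transform the block chain built on $R$ into one built on $R'$, one block at a time.
\begin{itemize}
\item If $i_j<N^\alpha$, the block consists of one increment. We add independent noise of law $\mathcal U$ to it if $R=P$, and round it to $\Z^d$ if $R=Q$.
\item If $i_j\ge N^\alpha$, we apply $K_{\hat\theta_j,\ell_j}$, with $\hat\theta_j$ computed from the input.
\end{itemize}
This kernel does not depend on $f$. Let $(x_i)$ be the input chain, and let $(z_i)$ be the chain started at $x_0$ whose increments are the outputs divided by $N$.

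For blocks of the second kind, let $\kappa_j$, $\D_j$ and $\Omega_j$ be as in Proposition \ref{prop:block}, which applies conditionally on the past on the event $\Omega_j'$. For blocks of the first kind, the conclusions of that proposition hold with $\kappa_j=1/m$ and with $\Omega_j,\Omega_j'$ the whole space, by \eqref{eq:jitter} and because $|\D_j|\le\sqrt d$. We have $\sum_j\sqrt{\ell_j}\le C\sqrt{Mn}$ and $\sum_{j\ge1}\ell_j/i_j\le C\log N$. Lemma \ref{lem:pilot} then gives
$$\bar\kappa:=\E\sum_j\kappa_j\le C\Big(\frac{N^\alpha}m+\frac{n\rho^2}m+n\rho^2\sqrt{\frac MN}+M\rho_1^2+\frac{\log N}{\sqrt m}\Big).$$
This tends to zero by \eqref{eq:regime} and \eqref{eq:M}.

Next we control the gap between the two chains. Put $E_j=\sum_{k<j}\D_k\I_{\Omega_k\cap\Omega'_k}$. Split this sum into its martingale part and its predictable part. By \eqref{eq:D} and the Cauchy--Schwarz inequality,
$$\E|E_j|^2\le C\sum_k\ell_k+C\,\E\Big(\sum_k\sqrt{\ell_km\kappa_k}\Big)^2\le C(n+N\bar\kappa).$$
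With probability tending to one, all the events $\Omega_j$ and $\Omega_j'$ occur, and then $z_{i_j}-x_{i_j}=E_j/N$ for all $j$.

Let $H_j$ be the Hellinger distance between the conditional law of the $j$th output block, given all earlier inputs and outputs, and the target law $R'^{\otimes\ell_j}_{\bar f(z_{i_j})}$. On the event just described, Proposition \ref{prop:block} and \eqref{eq:KL} give
$$\sum_jH_j^2\le C\sum_j\big(\kappa_j+\ell_jm|E_j|^2/N^2\big).$$
The right side has expectation at most $C(\bar\kappa+n/N)\to0$. By Lemma \ref{lem:seq}, the total variation distance between $(z_i)$ and the block chain built on $R'$ tends to zero, uniformly in $f$. This holds in both directions, so $\Delta(\M_3,\M_4)\to0$. Together with \eqref{eq:freeze} and Proposition \ref{prop:chain}, this proves Theorem \ref{teo1}. \qed

\subsection{Proof of Theorem \ref{teo2}}\label{sec:lower}

Passing to subsequences, we assume $n\ge cN^\gamma$. We exhibit decision problems, with losses in $[0,1]$, whose Bayes risks differ in the two experiments. Put $N_*=N^{\gamma_1}\log N$. If $n>N_*$, keeping one observation out of every $\lceil n/N_*\rceil$ replaces $n$ by a real number in $[N_*/2,N_*]$. We call this \emph{thinning}.

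\medskip\noindent\textbf{Step 1.} Two algebraic facts.

\begin{lemma}\label{lem:alg}
(i) For Type III there are $u\in\R^J$ and $z\in\R^d$ with $b(u)=0$, $a(u)=0$ and $\sum_ru_r(z\cdot v_r)^3\ne0$.

(ii) For Type II there are $u_1,u_2\in\R^J$ with $b(u_2)=0$ such that the rational function
$$\chi(\theta)=\sum_r\theta_r\,\big(b(u_1)^\top a(\theta)^{-1}v_r\big)\,\big(v_r^\top a(\theta)^{-1}a(u_2)a(\theta)^{-1}v_r\big)$$
is not identically zero.
\end{lemma}

\begin{proof}
(i) Let $\mathcal H_k\subset\R^J$ be the space of restrictions to $\{v_1,\dots,v_J\}$ of the polynomials of degree at most $k$ without constant term. The kernel of $(b,a)$ is $\mathcal H_2^\perp$. Suppose that $\mathcal H_3=\mathcal H_2$. Then $\mathcal H_2$ is stable under multiplication by the coordinates, so it contains every $\mathcal H_k$. By interpolation it equals $\R^J$, which is excluded for Type III. Hence some $u\in\mathcal H_2^\perp$ is not orthogonal to all cubic forms. These forms are spanned by cubes of linear forms.

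(ii) Here $J>d$. Number the vectors so that $v_1,\dots,v_d$ is a basis of $\R^d$, and write $v_{d+1}=\sum_{j\le d}c_jv_j$. We may assume $c_1\notin\{0,1\}$. Indeed, if all the $c_j$ lie in $\{0,1\}$, then by (H1) at least two equal $1$, say $c_1$ and $c_2$, and exchanging $v_2$ with $v_{d+1}$ makes $c_1=-1$. With $(e_r)$ the canonical basis of $\R^J$, take $u_1=e_1$ and $u_2=e_{d+1}-\sum_{j\le d} c_je_j$. At $\theta=e_1+\dots+e_d$ we have $v_j^\top a(\theta)^{-1}v_k=\I\{j=k\}$ for $j,k\le d$. Therefore $\chi(\theta)=c_1^2-c_1\neq0$.
\end{proof}

\medskip\noindent\textbf{Step 2.} Type III. Take $u$ and $z$ from Lemma \ref{lem:alg}(i). Fix $k\ge2$ distinct constant rate vectors on a segment of $\Theta$ with direction $u$. Consider the problem of identifying the true one, under the uniform prior. All $k$ vectors give the same law of $Y$, so the Bayes risk in $\Qi_Y^n$ is $1-1/k$.

Thin the sample of $X$ if necessary, which can only increase its risk. Its increments are i.i.d. For two of our parameters, the means of $(z\cdot\xi)^3$ differ by at least $c\tau$, while its second moments are bounded. By the Cauchy--Schwarz inequality, $H^2(P_\theta,P_{\theta'})\ge c/m$. The Hellinger affinity of the two samples is thus at most $e^{-cn^2/N}$, and the Bayes risk is at most $\frac{k-1}2e^{-cn^2/N}$, with $c=c(k)>0$. Taking $k=2$ proves the first assertion of the theorem. Taking $k$ arbitrarily large proves the second.

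\medskip\noindent\textbf{Step 3.} A hypercube for Types I and II. It suffices to treat two cases.
\begin{itemize}
\item \emph{Case A:} $cN^{\gamma_1}\le n\le N_*$. We show that the risk in $\Qi_Y^n$ is smaller than the risk in $\mo_X$.
\item \emph{Case B:} Type II and $cN^{\gamma_2}\le n\le N_*$. We show that the risks in $\Qi_X^n$ and $\Qi_Y^n$ differ.
\end{itemize}
Indeed, any sample of $X$ is less informative than its path, and any sample of $Y$ is more informative than its thinning. So Case A also covers $n>N_*$, for both types.

Fix a point $\theta$ in the interior of $\Theta$ such that $b(\theta)\ne0$, $\sum_r\theta_r(v_1\cdot v_r)v_rv_r^\top\ne0$ and, for Type II, $\chi(\theta)\ne0$. Each condition excludes only a null set. Define a direction $u$ and a dimension $D$ by
\begin{align*}
\text{Case A:}&\quad u=\tau u_1,\ \text{ where } u_{1,r}=\theta_r\,(v_1\cdot v_r), & D&=\lfloor N^{1/(2\beta+1)}\rfloor;\\
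\text{Case B:}&\quad u=\tau u_1+u_2,\ \text{ with $u_1,u_2$ from Lemma \ref{lem:alg}(ii)}, & D&=\lfloor n^{1/(2\beta+1)}\rfloor .
\end{align*}
Put $\ell=\lfloor n/(3D)\rfloor$. In both cases,
\begin{equation}\label{eq:cube}
b(u)=\tau b(u_1),\qquad \ell^{-1/2}|u|\le CD^{-\beta},\qquad \ell/D\to\infty,\qquad D\le N^{1/3}.
\end{equation}

Let $\psi\not\equiv0$ be a smooth function supported in $[1,2]$ with $\psi(3-t)=-\psi(t)$. Choose $z$ with $z\cdot b(\theta)=1$ and put $s(x)=n\,z\cdot(x-x_0)$. For $\omega\in\{0,1\}^D$ define
$$f_\omega(x)=F_\omega(s(x)),\qquad F_\omega(s)=\theta+\frac u{\sqrt\ell}\sum_{j=0}^{D-1}\omega_j\,\psi\Big(\frac s\ell-3j\Big).$$
By \eqref{eq:cube}, after multiplying $\psi$ by a small constant, every $f_\omega$ belongs to $\F$, and $F_\omega$ is $(C/n)$-Lipschitz. Since $\sqrt N\ll n\ll N$, Proposition \ref{prop:chain} lets us replace $\mo_X$, $\Qi_X^n$ and $\Qi_Y^n$ by the $(R,f_\omega)$-chains with $R=P^*$, $P$ and $Q$.

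We now reduce each chain to $D$ independent tests. Divide time into the windows $3j\ell\le i<3(j+1)\ell$, $0\le j\le D$. The last window is incomplete, and we set $\omega_D=0$. Let $o_j$ be the integer in $[-\ell,\ell]$ nearest to $s(x_{3j\ell})-3j\ell$. Consider the modified chain in which, in window $j$, step $i$ has the parameter
$$F_\omega(i+o_j)=\theta+\omega_j\,\varsigma_k\,u,\qquad k=i+o_j-3j\ell,\qquad \varsigma_k=\ell^{-1/2}\psi(k/\ell).$$
In each complete window, $k$ runs through all of $\ell,\dots,2\ell-1$, and $\varsigma_k$ vanishes for the other values of $k$.

Under the modified law, $s(x_i)-i$ is the sum of a drift and of a martingale whose increments are $O(\tau)$ in every $L^p$. The drift is $O(\tau\sqrt\ell)$, and it vanishes at the ends of the windows because $\sum_k\varsigma_k=0$. Since $\tau\sqrt n/\ell\le CD/\sqrt N\le CN^{-1/6}$, a high moment bound shows that restricting $o_j$ to $[-\ell,\ell]$ costs $O(1)$ in mean square. Thus $\E|s(x_i)-i-o_j|^2\le C(1+\ell/m)$ in window $j$. By \eqref{eq:KL}, the divergence of the modified chain from the $(R,f_\omega)$-chain is at most
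$$CNn^{-2}(1+\ell/m)=C(N/n^2+\ell/n)\longrightarrow0 .$$
For $\mo_X$ and noninteger $n$, the last incomplete interval is one more step, with a smaller $m$. The same bound covers it, and in the modified chain its parameter is $\theta$ for every $\omega$.

In the modified chain, the $D$ segments formed by the steps with $\ell\le k<2\ell$ are sufficient, since the likelihood ratio against $\omega=0$ is a function of them. Given the earlier windows, the $j$th segment has the law
\begin{equation}\label{eq:segment}
\bigotimes_{k=\ell}^{2\ell-1}R_{\theta+\omega_j\varsigma_ku}.
\end{equation}
This law does not depend on the earlier windows, so the segments are independent.

\medskip\noindent\textbf{Step 4.} The error of one test. Let $\pi_R$ be the Bayes error, under equal prior weights, for testing $\omega_j=0$ against $\omega_j=1$ in \eqref{eq:segment}. Then $\pi_R=\frac12\E_\theta\min(1,\mathsf L)$, where $\mathsf L$ is the likelihood ratio.

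Let $\Lambda_t=\log(dR_{\theta+tu}/dR_\theta)$ for $|t|\le C\ell^{-1/2}$. On the bulk,
$$\Lambda_t=t\,\Sigma_R(\xi)+O\big(t^2(1+|\xi|)^C+N^{-20}\big),$$
where $\Sigma_R$ is a polynomial with bounded degree and coefficients. For $Q$ this is explicit. It is also explicit for $P^*$ in Case A, where $\xi$ now denotes the vector $(\tau(\Pi_r-m\theta_r))_r$. For $P$ it follows from Lemma \ref{lem:edge}. Put $I_R=\E_\theta\Sigma_R^2$; the formulas below show that $I_R\asymp1$.

Up to negligible terms, $\Lambda_t\I_{\rm bulk}$ has second moment $t^2I_R+O(|t|^3)$ and third absolute moment $O(|t|^3)$. Its mean is $-t^2I_R/2+O(|t|^3)$, because $\E_\theta e^{\Lambda_t}\I_{\rm bulk}=1-O(N^{-20})$. Now $\varsigma^2:=\sum_k\varsigma_k^2\to\int\psi^2>0$ and $\sum_k|\varsigma_k|^3=O(\ell^{-1/2})$. By the Berry--Esseen theorem, the law of $\log\mathsf L$ is within $O(\ell^{-1/2})$ of $\mathcal N(-\varsigma^2I_R/2,\varsigma^2I_R)$ in Kolmogorov distance. As $y\mapsto\min(1,e^y)$ is monotone and bounded,
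\begin{equation}\label{eq:pi}
\pi_R=\Phi\big(-\tfrac12\varsigma\sqrt{I_R}\big)+O(\ell^{-1/2}),
\end{equation}
where $\Phi$ is the standard normal distribution function.

Write $a=a(\theta)$. For the Gaussian family,
\begin{align*}
\Sigma_Q(\xi)&=b(u_1)^\top a^{-1}\xi+\tfrac12\xi^\top a^{-1}a(u)a^{-1}\xi-\tfrac12\operatorname{tr}(a^{-1}a(u)),\\
I_Q&=b(u_1)^\top a^{-1}b(u_1)+\tfrac12\operatorname{tr}\big((a^{-1}a(u))^2\big).
\end{align*}

\emph{Case A.} Here $b(u_1)=av_1$ and $I_{P^*}=\sum_ru_{1,r}^2/\theta_r=v_1^\top av_1$. Hence
\begin{equation}\label{eq:gapA}
I_Q-I_{P^*}=\tfrac12\tau^2\operatorname{tr}\big((a^{-1}a(u_1))^2\big).
\end{equation}
The trace is a positive constant, since $a(u_1)\ne0$ by the choice of $\theta$.

\emph{Case B.} Lemma \ref{lem:edge} gives $\Sigma_P=\Sigma_Q+\tau\dot g+O(\tau^2)$ coefficientwise, where
$$\dot g(\xi)=\frac d{dt}\,g_{\theta+tu}(\xi-tb(u_1))\Big|_{t=0}.$$
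Under $P_\theta$, the cumulant of $\xi$ of order $k\ge2$ is $\tau^{k-2}\sum_r\theta_rv_r^{\otimes k}$. So, for polynomials $h$ with bounded degree and coefficients,
$$\E_{P_\theta}h=\E_{Q_\theta}[(1+\tau g_\theta)h]+O(\tau^2),\qquad \E_{Q_\theta}[g_\theta h]=\frac16\sum_r\theta_r\E_{Q_\theta}\partial_{v_r}^3h .$$
The first identity gives
$$I_P=I_Q+\tau\,\E_{Q_\theta}[g_\theta\Sigma_Q^2+2\dot g\,\Sigma_Q]+O(\tau^2).$$
Because $\Sigma_Q$ is quadratic, the second identity at $\theta+tu$ shows that $g_{\theta+tu}(\xi-tb(u_1))\Sigma_Q(\xi)$ has mean zero under $Q_{\theta+tu}$. Differentiating at $t=0$ gives $\E_{Q_\theta}[\dot g\,\Sigma_Q]=-\E_{Q_\theta}[g_\theta\Sigma_Q^2]$. Finally, $\partial_v^3(\Sigma_Q^2)=6\,\partial_v\Sigma_Q\,\partial_v^2\Sigma_Q$, so $\E_{Q_\theta}[g_\theta\Sigma_Q^2]=\chi(\theta)+O(\tau)$. Therefore
\begin{equation}\label{eq:gapB}
I_Q-I_P=\tau\chi(\theta)+O(\tau^2).
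\end{equation}

\medskip\noindent\textbf{Step 5.} Adding up the tests. Let $R=P^*$ in Case A and $R=P$ in Case B. We have $\sqrt D\,\tau^2\asymp n/N^{\gamma_1}$ in Case A and $\sqrt D\,\tau\asymp(n/N^{\gamma_2})^{1/(2\gamma_2)}$ in Case B. The remainder in \eqref{eq:pi} is $o(D^{-1/2})$ by \eqref{eq:cube}. So, by \eqref{eq:gapA} and \eqref{eq:gapB}, $\sqrt D\,|\pi_R-\pi_Q|$ is bounded away from zero. It tends to infinity when $n/N^{\gamma_1}\to\infty$ in Case A, and when $n/N^{\gamma_2}\to\infty$ in Case B. In Case A, moreover, $\pi_Q<\pi_{P^*}$.

Put the uniform prior on $\omega$ and use the loss
$$\I\Big\{\sum_j\I\{\hat\omega_j\ne\omega_j\}>D(\pi_R+\pi_Q)/2\Big\}.$$
In the product experiment \eqref{eq:segment} the posterior is a product measure. The coordinatewise Bayes test therefore makes the number of errors stochastically smallest. For this test, the number of errors is binomial with parameters $(D,\pi_R)$ in one experiment and $(D,\pi_Q)$ in the other. Both $\pi_R$ and $\pi_Q$ stay away from $0$ and $1$. By the central limit theorem, the difference between the two Bayes risks is bounded away from zero, and it tends to $1$ if $\sqrt D\,|\pi_R-\pi_Q|\to\infty$. In Case A the smaller risk is the Gaussian one, as required. \qed

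\subsection{Proof of Corollary \ref{cor}}

The Euler scheme \eqref{eq:Z} is the $(Q,f)$-chain. Proposition \ref{prop:chain}(ii) and (iii) therefore give $\Delta(\Qi_Y^n,\Qi_Z^n)\to0$. For Type I the increments determine the counts, so the $(P^*,f)$-chain and the $(P,f)$-chain are equivalent. Parts (i), (iii) and (iv) of the same proposition then give $\Delta(\mo_X,\Qi_X^n)\to0$. The triangle inequality concludes the proof. \qed

\appendix
\section{Background on Le Cam's theory}

We write $\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$ and $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$, so that $\TV^2\le H^2\le\KL$. The Hellinger affinity is $1-H^2/2$. For dominated experiments $\mo_i=(P_{i,f})_{f\in\F}$ on Polish spaces, set
$$\delta(\mo_1,\mo_2)=\inf_K\sup_f\TV(KP_{1,f},P_{2,f}),\qquad \Delta(\mo_1,\mo_2)=\max\{\delta(\mo_1,\mo_2),\delta(\mo_2,\mo_1)\},$$
where $K$ ranges over Markov kernels. We use three standard facts \cite{LY}. The function $\Delta$ is a pseudometric. Passing to a sufficient statistic gives an experiment at distance zero. For any finitely supported prior and any loss with values in $[0,1]$, the two Bayes risks differ by at most $\Delta$.

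The next lemma is a version of the Hellinger process bound of \cite[Chapter V.4]{JS}, in which the conditioning may include auxiliary variables.

\begin{lemma}\label{lem:seq}
Let $(A_j,B_j)$ be a finite sequence of random elements of Polish spaces, and let $\mu_j$ be the conditional law of $B_j$ given $(A_k,B_k)_{k<j}$. Let $\nu$ be a law for the sequence $(B_j)$, with transition kernels $\nu_j=\nu_j((B_k)_{k<j},\cdot)$. Then, for every $t\in(0,1)$,
$$\TV\big(\mathrm{Law}((B_j)_j),\nu\big)\le2\sqrt t+\p\Big(\sum_jH^2(\mu_j,\nu_j)>t\Big).$$
\end{lemma}

\begin{proof}
Generate the sequence by drawing $B_j$ from $\mu_j$, and then $A_j$ from a fixed version of its conditional law. Let $\p'$ be obtained by using $\nu_j$ in place of $\mu_j$ at every step. Under $\p'$ the sequence $(B_j)$ has law $\nu$. Let $\p''$ be obtained by making this substitution only while $\sum_{k\le j}H^2(\mu_k,\nu_k)\le t$, a condition determined by the past.

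Along every path, the product of the one-step affinities of $\p$ and $\p''$ is at least $1-t/2$. By backward induction, their affinity is also at least $1-t/2$, and hence $\TV(\p,\p'')\le\sqrt t$. The measures $\p'$ and $\p''$ agree outside the event $E=\{\sum_jH^2(\mu_j,\nu_j)>t\}$. Thus $\TV(\p',\p'')\le\p''(E)\le\p(E)+\sqrt t$.
\end{proof}

\end{document}
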